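\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{asump}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Cl}{\widehat{L}}
\newcommand{\Do}[1]{\mathrm{do}(#1)}

\title{Performative Validity of Recourse Without $d$-Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rejected applicant who follows a recourse recommendation expects to be accepted at the next attempt. This expectation can fail once the decision model is retrained on people who followed such advice. \citet{konig2025} proved that, without confounding, the failure has just two possible sources: the advice depends on effects of the target, or it intervenes on them. Their proof classifies the paths in a causal graph and invokes the global Markov property. We give a short proof from the definition of conditional independence. Once the target is substituted out of the structural equations, each feature is computed from earlier features and \emph{one} of two independent blocks of noise. The features then behave like messages exchanged by two independent parties, and a classical induction shows that the parties remain independent given their messages. The same argument proves the guarantees of K\"onig et al.\ for resampled noise and for invertible aggregated noise. No densities are required.
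\end{abstract}

\section{Introduction}

Decisions about loans, jobs and admissions are often delegated to predictive models. A recourse explanation tells a rejected person what to change in order to be accepted. Following it may take months, during which the model is refitted, partly on applicants who have already made their changes.

As a running example, take a lender who predicts financial reliability from two features: a permanent job, which is a cause of reliability, and a good reference from a landlord, which is an effect of it. If the lender advises rejected applicants to procure references, then references say less about reliability, and the refitted model may discount them. Less obviously, advising a permanent job can fail too. When that advice goes specifically to people with poor references, it changes what kind of person holds a permanent job.

\citet{konig2025} call recourse \emph{performatively valid} if it survives the retraining that it provokes. Their main theorem, \emph{Two Sources of Invalidity}, says that the two failures above are the only kinds. To prove it, they build a graph containing the variables before and after recourse, their noise terms, and the action. They go through the types of path from the action to the new target, use the global Markov property to turn $d$-separation into conditional independence, and apply a separate proposition to pass from conditional independence to validity. In this paper we show that the theorem can be read directly from the structural equations.

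\paragraph{Contributions.}
In Section~\ref{sec:setup}, we recall the model, split its noise into two blocks, and pool first-time and returning applicants by a coin toss. In Section~\ref{sec:main}, we prove the theorem for arbitrary acyclic models, with no path analysis and no appeal to a Markov property. The argument also yields the two guarantees for actions that do depend on effects (Section~\ref{sec:read}); for invertible aggregated noise, one paragraph replaces a long computation with densities. Section~\ref{sec:write} shows where the argument stops for actions that intervene on effects. These guarantees are due to K\"onig et al., and the induction we use is known in information theory. Our contribution is the reduction of the former to the latter.

\section{Related Work}

\paragraph{Recourse under retraining:}
\citet{upadhyay2021} seek recommendations that withstand changes of the model. Changes caused by deployment itself are the subject of performative prediction \citep{perdomo2020}, which \citet{konig2025} carried over to recourse. Since then, \citet{avasarala2026} have studied the computation of stable models under causal recourse, and \citet{plecko2026} have studied inference about recourse when part of the noise is resampled. We know of no proof of the two-sources theorem other than the original one.

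\paragraph{Invariant prediction:}
\citet{pfister2021} identify sets of features for which the conditional law of the target is unaffected by interventions. \citet{konig2023} apply this to recourse, and \citet{kuhne2026} to games between a predictor and an intervening agent. These works obtain invariance through $d$-separation. When densities exist, one can also cancel factors in the formula for a node given its Markov blanket \citep{pearl1988}. We use neither route. Our coin toss is the familiar device of a regime indicator \citep{dawid2002}.

\paragraph{Independence and communication:}
Independent parties stay independent given the transcript of their conversation. This is a basic tool in secret key agreement; see \citet[Lemma~2.2]{ahlswede1993} and \citet[Lemma~6]{tyagi2015}. Proposition~\ref{prop:turns} is this fact, and we include its proof. Within causal inference, a closely related splitting of the noise underlies the factorization into confounded components of \citet{tian2002}, and \citet{mayer2024} develops a general theory of the independences that hold among functions of independent variables.

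\section{Preliminaries}

An applicant has features $X=(X_1,\dots,X_d)$, a real target $Y$, and a label $L=\ind[Y\ge0]$. The decision model is $\Cl(x)=\ind[h(x)\ge t_c]$, where $h(x)=P(L=1\mid X=x)$. Features and noise may take values in arbitrary measurable spaces, and all sets and functions are measurable.

\paragraph{Causal model.}
The variables $X_1,\dots,X_d,Y$ follow an acyclic structural causal model (SCM) \citep{pearl2009}: each node $v$ is a function $f_v$ of its parents and a noise term $U_v$. The \emph{effects} of $Y$ are its descendants, and $E$ indexes its \emph{direct effects}, or children. We number the features by taking a causal order of all nodes and deleting $Y$, and we write $X_{<j}=(X_1,\dots,X_{j-1})$.

\paragraph{Recourse methods.}
A recourse method maps $x$ to an action $a(x)$, which selects some features and assigns values to them. How the action is computed will not matter. Counterfactual explanations \citep[CE;][]{wachter2017} and causal recourse \citep[CR;][]{karimi2021} may select any feature that changes the decision. Improvement-focused causal recourse \citep[ICR;][]{konig2023} selects only causes of $Y$.

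\paragraph{Conditional independence.}
We write $W\indep R\mid Z$ if, for every set $B$, the probability $P(W\in B\mid R,Z)$ is almost surely a function of $Z$. This is equivalent to the usual product formula, and so is symmetric in $W$ and $R$ \citep{dawid1979}. By the tower rule, the relation persists when $R$ is replaced by a function of $(R,Z)$. By symmetry, it persists when $W$ is replaced by a function of $(W,Z)$.

\section{Retraining After Recourse}
\label{sec:setup}

We work in the model of \citet{konig2025}. The action $A$ equals $a(X)$ if $\Cl(X)=0$ and is empty otherwise. The post-recourse variables $X^p,Y^p,L^p$ arise by running the SCM again with noise $U^p$, with the features selected by $A$ held at their assigned values. Each $U_v^p$ has the same law as $U_v$. \emph{No unobserved confounding} means that the pairs $(U_v,U_v^p)$ are independent across nodes. Within a pair, the noise may persist, be resampled, or be coupled in any other way.

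\paragraph{The retrained model.}
Assume that rejection has positive probability. The new training distribution is
\begin{equation}\label{eq:mix}
P_\alpha=\alpha\,\mathrm{Law}(X,L)+(1-\alpha)\,\mathrm{Law}\bigl(X^p,L^p\mid \Cl(X)=0\bigr),\qquad \alpha\in[0,1].
\end{equation}
For $(X^m,L^m)\sim P_\alpha$, put $h^m(x)=P(L^m=1\mid X^m=x)$ and $\Cl^m(x)=\ind[h^m(x)\ge t_c]$.

\subsection{Validity and common scores}

\begin{defn}[\textbf{Performative validity}; \citealp{konig2025}]
A recourse method is \emph{performatively valid} on a set of feature vectors if $\Cl^m\ge\Cl$ on that set for every $\alpha\in[0,1]$.
\end{defn}

Call a function $q$ a \emph{score} for a distribution $Q$ of features and label if it is a version of the conditional probability of a positive label, that is,
\begin{equation}\label{eq:score}
Q(L=1,\ X\in B)=\mathbb{E}_Q\bigl[q(X)\ind_B(X)\bigr]\qquad\text{for all }B.
\end{equation}
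We will show that all the $P_\alpha$, including the original distribution $P_1$, have a \emph{common score}. Then $\Cl^m=\Cl$ wherever the distributions determine both classifiers. Precisely, however $h$ and $h^m$ are chosen, they agree outside the union of a null set of $X$ and a null set of $X^m$. For discrete features, they agree at every $x$ where both are defined.

On null sets, the value of a conditional probability is a matter of convention. Appendix~\ref{app:null} shows that no guarantee can hold for arbitrary conventions, and that the SCM supplies one under which $\Cl^m(x)=\Cl(x)$ at every $x$.

\subsection{One model for both populations}

Split the noise into the part belonging to the target and its direct effects, and the rest:
\[
W=(U_Y,U_E),\qquad W^p=(U^p_Y,U^p_E),\qquad V=(U_j,U_j^p)_{j\in\{1,\dots,d\}\setminus E}.
\]
Now substitute the equation for $Y$ wherever $Y$ occurs. The parents of $Y$ precede its children, so we get functions $g_j$ and $\ell$ with
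\begin{equation}\label{eq:sub}
X_j=g_j(X_{<j},W)\quad(j\in E),\qquad\qquad L=\ell(X,W).
\end{equation}
The same equations hold for $(X^p,L^p,W^p)$, except at features selected by $A$.

Finally, toss a fair coin $T$, independently of all noise, and set
\[
(X^*,L^*,W^*)=\begin{cases}(X,L,W)&\text{if }T=0,\\(X^p,L^p,W^p)&\text{if }T=1,\end{cases}
\qquad\qquad R=(T,V).
\]
Since $W$ and $W^p$ have the same law and each is independent of $R$, \textbf{$W^*$ is independent of $R$}.

\section{Recourse Stays Valid if the Two Blocks of Noise Take Turns}
\label{sec:main}

Picture one party who knows $W^*$ and another who knows $R$. They announce the features in causal order, the first speaking at the direct effects and the second everywhere else. Such an exchange cannot make them dependent.

\begin{proposition}[\textbf{Taking turns preserves independence}]\label{prop:turns}
Let $W$ and $R$ be any independent random variables. Let $Z=(Z_1,\dots,Z_n)$, where each $Z_j$ is a function of $(Z_{<j},W)$ or a function of $(Z_{<j},R)$. Then $W\indep R\mid Z$.
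\end{proposition}

\begin{proof}
Suppose that $W\indep R\mid Z_{<j}$, which is true for $j=1$. By symmetry, we may assume that $Z_j$ is a function of $(Z_{<j},R)$. Then
\[
P(W\in B\mid R,Z_{\le j})=P(W\in B\mid R,Z_{<j}).
\]
The right side is a function of $Z_{<j}$, hence of $Z_{\le j}$. So $W\indep R\mid Z_{\le j}$.
\end{proof}

\begin{theorem}[\textbf{Two sources of invalidity}; \citealp{konig2025}]\label{thm:main}
Assume no unobserved confounding. Recourse can be performatively invalid only if
\begin{enumerate}
\item the decision model $\Cl$ or the recourse method $a$ depends on an effect of $Y$, or
\item the recourse method intervenes on a direct effect of $Y$.
\end{enumerate}
If neither occurs, the distributions $P_\alpha$, $\alpha\in[0,1]$, have a common score.
\end{theorem}

\begin{proof}
Suppose that neither occurs.

\textbf{Step 1 (The blocks take turns).}
Features that do not descend from $Y$ are functions of $V$. As the first source is absent, so are $\Cl(X)$ and $A$. For $j\notin E$, the variable $R$ therefore determines whether $X_j^*$ is assigned a value or computed from its parents, and supplies that value or the noise. The target is not among these parents, so $X_j^*$ is a function of $(X^*_{<j},R)$. For $j\in E$, as the second source is absent, $X_j^*=g_j(X^*_{<j},W^*)$ for both values of $T$. Proposition~\ref{prop:turns} gives $W^*\indep R\mid X^*$.

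\textbf{Step 2 (One score fits both populations).}
Since $L^*=\ell(X^*,W^*)$, there is a function $q$ with
\begin{equation}\label{eq:key}
P(L^*=1\mid R,X^*)=q(X^*).
\end{equation}
Thus, for every event $G$ of positive probability determined by $(R,X^*)$,
\[
P(L^*=1,\ X^*\in B\mid G)=\mathbb{E}\bigl[q(X^*)\ind_B(X^*)\mid G\bigr].
\]
Taking $G=\{T=0\}$ and $G=\{T=1,\ \Cl(X)=0\}$ shows that $q$ is a score for both components of~\eqref{eq:mix}. Equation~\eqref{eq:score} is linear in $Q$, so $q$ is a score for every $P_\alpha$.
\end{proof}

Causes, spouses and indirect effects need no separate treatment. The action may intervene on any feature outside $E$, even one that lies on a directed path between two direct effects. We next look at what remains of the argument when one of the sources is present. The two examples are finite variants of those of \citet{konig2025}.

\subsection{Actions that depend on effects}
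\label{sec:read}

If the action depends on an effect, then the party holding $R$ may be unable to compute it.

\begin{example}[\textbf{Depending on an effect can invalidate recourse}]\label{ex:read}
In the lending example, let the job $X_1$ be uniform on $\{0,1\}$, let $U_Y=U_Y^p$ be uniform on $\{0,1,2\}$, and let $Y=X_1+U_Y-2$. The reference is $X_2=\max(X_1,\ind[Y\ge0])$, and $t_c=3/5$. Then $h(0,0)=0$, $h(0,1)=1$ and $h(1,1)=2/3$. The action $\Do{X_1=1}$ moves all rejected applicants to $(1,1)$. They have $U_Y\in\{0,1\}$, so only half of them become qualified. For $\alpha=1/2$,
\[
h^m(1,1)=\frac{1/6+1/4}{1/4+1/2}=\frac59<t_c .
\]
\end{example}

K\"onig et al.\ give two assumptions that exclude this behaviour. Each of them restores the turn-taking, as we prove in Appendix~\ref{app:proofs}. Under the first, the old noise of a returning applicant can be added to $R$.

\begin{asump}[\textbf{Resampled noise}]\label{as:resample}
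The blocks $W$ and $W^p$ are independent.
\end{asump}

\begin{proposition}[\textbf{Validity under resampling}; \citealp{konig2025}]\label{prop:resample}
Assume no unobserved confounding and Assumption~\ref{as:resample}. Every recourse method that leaves the direct effects unselected is performatively valid.
\end{proposition}

Under the second, the party holding $W$ speaks only once, announcing a summary that the features would reveal anyway.

\begin{asump}[\textbf{Invertible aggregated noise}]\label{as:agg}
There are functions $b$, $s$ and $G_j$ such that
\begin{enumerate}
\item[(i)] $g_j(x_{<j},w)=G_j(x_{<j},b(w))$ for all $j\in E$, and
\item[(ii)] $b(w)=s(x)$ whenever $x_j=g_j(x_{<j},w)$ for all $j\in E$.
\end{enumerate}
\end{asump}

For instance, if $Y=X_1+U_Y$ and $X_2=Y+U_2$, we can take $b(w)=u_Y+u_2$ and $s(x)=x_2-x_1$.

\begin{theorem}[\textbf{Validity under aggregation}; \citealp{konig2025}]\label{thm:agg}
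Assume no unobserved confounding, Assumption~\ref{as:agg}, and $W^p=W$. Every recourse method that leaves the direct effects unselected is performatively valid.
\end{theorem}

\subsection{Actions that intervene on effects}
\label{sec:write}

If the action selects a direct effect, then computing that feature takes both blocks: $R$ to learn whether there is an intervention, and $W^*$ in case there is none. Resampling does not help with this.

\begin{example}[\textbf{Intervening on an effect can invalidate recourse}]\label{ex:write}
Let $U_Y$ and $U_Y^p$ be independent and uniform on $\{0,1,2\}$, and let $Y=U_Y-2$. The only feature is the reference $X_1=\ind[Y\ge0]$, so $h(0)=0$ and $h(1)=1$. With $t_c=3/5$, the only action that reverses a rejection is $\Do{X_1=1}$, and both CE and CR recommend it. One third of the returning applicants are qualified. For $\alpha=1/2$,
\[
h^m(1)=\frac{1/6+1/6}{1/6+1/2}=\frac12<t_c .
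\]
\end{example}

By acyclicity, a cause of $Y$ is never a direct effect, so ICR avoids this problem.

\begin{corollary}[\citealp{konig2025}]
Under the hypotheses of Proposition~\ref{prop:resample} or of Theorem~\ref{thm:agg}, ICR is performatively valid.
\end{corollary}

\section{Discussion and Future Work}

The three guarantees of \citet{konig2025} have one explanation. Given the features, the noise that decides the label is independent of the information that distinguishes returning from first-time applicants. The hypotheses are three ways of arranging for these two sources of randomness to take turns.

The proof also shows how much of the confounding assumption matters. Theorem~\ref{thm:main} uses only that $W$ and $W^p$ have the same law and that each is independent of $V$. Confounding among the target and its direct effects is therefore harmless, and so is confounding among the remaining features.

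Our method always produces a common score, which is more than validity demands. It cannot explain cases in which retraining changes the score in the applicants' favour, as K\"onig et al.\ observe in one of their experiments. A one-sided analogue of~\eqref{eq:key} would be a natural next step.

\textbf{Practical takeaway.} To check the hypotheses of Theorem~\ref{thm:main} in an unconfounded model, a provider needs two lists: the effects, which the decision and the advice must ignore, and the direct effects, which the advice must leave alone. The rest of the graph is irrelevant.

\appendix

\section{Proofs of Section~\ref{sec:read}}
\label{app:proofs}

\subsection{Resampled noise}

\begin{proof}[Proof of Proposition~\ref{prop:resample}]
Let $W^\dagger$ be whichever of $W,W^p$ the coin did not select. Given $R$, the variables $W^*$ and $W^\dagger$ are two independent copies of $W$. Hence $W^*$ is independent of $R'=(R,W^\dagger)$. On $\{T=1\}$ we have $W^\dagger=W$, so there $R'$ determines $X$, $\Cl(X)$ and $A$. The proof of Theorem~\ref{thm:main} uses $\Cl(X)$ and $A$ only on this event, and so it applies with $R'$ in place of $R$.
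\end{proof}

\subsection{Invertible aggregated noise}

\citet{konig2025} state Assumption~\ref{as:agg} with a single function $f_{\mathrm{agg}}$ for all direct effects. Their $b_{\mathrm{agg}}$ is our $b$, and their $f_{\mathrm{agg}}^{-1}$ is our $s$. Because $g_j$ ignores $x_j,\dots,x_d$, we obtain $G_j$ from the $j$-th component of $f_{\mathrm{agg}}$ by fixing these coordinates arbitrarily.

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Here $W^*=W$. By (i), every equation for a feature involves $W$ only through $b(W)$. Thus $X$, then $\Cl(X)$ and $A$, then $X^p$, and finally $X^*$ are functions of $(b(W),R)$. Proposition~\ref{prop:turns}, with the two turns $Z_1=b(W)$ and $Z_2=X^*$, gives $W\indep R\mid(b(W),X^*)$. No direct effect is selected, so (ii) gives $b(W)=s(X^*)$. Consequently $W\indep R\mid X^*$, and $\Cl(X)$ is a function of $(R,X^*)$. Step~2 of the proof of Theorem~\ref{thm:main} now applies unchanged.
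\end{proof}

\section{Feature Vectors of Probability Zero}
\label{app:null}

\paragraph{Why a convention is needed.}
Let $X_1,U_Y$ be independent standard normal variables, let $Y=X_1+U_Y$, and let $t_c=1/2$. There are no effects at all. The normal distribution function $\Phi$ is a score, and it remains one if we change its value at $-1$ to $1$. The resulting classifier accepts $-1$. If rejected applicants are sent there, then for $\alpha<1$ the retrained score at $-1$ is $\Phi(-1)<t_c$. So a guarantee at \emph{every} point cannot hold for every version of $h$. See \citet{chen2026} for related examples in causal calculus.

\paragraph{A convention supplied by the SCM.}
Recourse may well lead to a null set, such as the decision boundary. We therefore show that the function $q$ in~\eqref{eq:key} can be fixed before the classifier and the recourse method are chosen. It suffices to run the induction of Proposition~\ref{prop:turns} while recording the conditional law. The recursion is a Bayes filter, which is known not to depend on the control policy \citep{astrom1965}. \citet{forre2021} develops a general theory of conditional laws shared across regimes.

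\begin{proposition}[\textbf{The score can be fixed in advance}]
Let features and noise take values in standard Borel spaces. In each of Theorem~\ref{thm:main}, Proposition~\ref{prop:resample} and Theorem~\ref{thm:agg}, the common score can be chosen to depend only on the SCM. Taking this function as both $h$ and $h^m$ gives $\Cl^m(x)=\Cl(x)$ for all $x$ and all $\alpha\in[0,1]$.
\end{proposition}

\begin{proof}
We use the existence of conditional distributions with a parameter \citep[Theorem~1.25]{kallenberg2017}. On standard Borel spaces, for any probability kernel $K(dw\mid z)$ and function $g(z,w)$, there is a probability kernel $K'$ such that, for all $z$ and all sets $B,D$,
\begin{equation}\label{eq:cond}
\int \ind_B(w)\,\ind_D(g(z,w))\,K(dw\mid z)=\int K'\bigl(B\mid z,g(z,w)\bigr)\,\ind_D(g(z,w))\,K(dw\mid z).
\end{equation}
Let $K_0$ be the law of $W$. For $j\notin E$, put $K_j(\cdot\mid x_{\le j})=K_{j-1}(\cdot\mid x_{<j})$. For $j\in E$, let $K_j$ be the kernel $K'$ obtained from $K=K_{j-1}$ and $g=g_j$. These kernels depend only on the SCM.

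In the setting of Theorem~\ref{thm:main}, we claim that $K_j(\cdot\mid X^*_{\le j})$ is the conditional law of $W^*$ given $(R,X^*_{\le j})$. For $j=0$, this holds because $W^*$ is independent of $R$ and has law $K_0$. For $j\notin E$, the feature $X_j^*$ is a function of $(R,X^*_{<j})$, so the conditional law does not change. For $j\in E$, put $z=X^*_{<j}$ in~\eqref{eq:cond}. By the induction hypothesis,
\[
\ind_B(W^*)\,\ind_D(X_j^*)\qquad\text{and}\qquad K_j(B\mid X^*_{\le j})\,\ind_D(X_j^*)
\]
have the same conditional expectation given $(R,X^*_{<j})$. As $D$ is arbitrary, the claim follows. Hence~\eqref{eq:key} holds with
\[
q(x)=\int\ell(x,w)\,K_d(dw\mid x).
\]
For Proposition~\ref{prop:resample}, replace $R$ by $R'$.

For Theorem~\ref{thm:agg}, let $\kappa$ be a conditional law of $W$ given $b(W)$. The pairs $(R,X^*)$ and $(R,b(W))$ are functions of each other, and $R$ is independent of $W$. The conditional law of $W$ given $(R,X^*)$ is therefore $\kappa(\cdot\mid s(X^*))$, and~\eqref{eq:key} holds with $q(x)=\int\ell(x,w)\,\kappa(dw\mid s(x))$.
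\end{proof}

Any choice of these kernels will do. In a linear Gaussian SCM, one may use the Gaussian conditioning formula throughout. For $Y=X_1+U_Y$ and $X_2=Y+U_2$ with standard normal noise, this gives $q(x)=\Phi\bigl((x_1+x_2)/\sqrt2\bigr)$, the version that \citet{konig2025} use in their Gaussian example.

\end{document}
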